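# Boundary effects and sharp thresholds for minimax polynomial regression with random design

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classifications.* Primary 62G08; Secondary 62C20, 41A10, 60B20.

*Key words and phrases.* Minimax risk, boundary effects, polynomial least squares, random design, Green function.

## Abstract

A polynomial with $d$ unknown coefficients is observed in Gaussian noise at $n$ independent random points of $[0,1]$. We find how large $d$ can be before the boundary destroys the formula $\sigma^2d/n$ for the minimax risk. For the uniform design and $d^2\sim xn\log n$, the formula holds if $x<3/2-2\log 2$ and fails if $x$ exceeds this number. The corresponding threshold is found for every design density equal to $[t(1-t)]^{\nu-1}$, $\nu>1/2$, times a continuous positive function. For the arcsine design and $n/d\to\rho$, the risk is bounded if $\rho>3\pi/(3\pi-8)$ and grows exponentially if $\rho$ is below this number.

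## 1 Introduction

Sharp results in regression often have the same form: the minimax risk equals the noise variance, times the number of degrees of freedom, divided by the sample size. Golubev (1998) obtained the formula $\sigma^2W/n$ for entire functions of bandwidth $W$ observed on $[0,1]$ in white noise. His condition $W/(\log n\log W)\to\infty$ makes the ends of the interval negligible. Under a stronger condition he showed that wavelet thresholding attains this risk.

In white noise the boundary matters when the degrees of freedom are few. With a finite sample it can also matter when they are many, since the estimator has to extrapolate past the outermost observations. In this paper we find the sharp condition for this second effect to be negligible. We work with polynomials, which are the limits as $W\to0$ of the prolate spheroidal functions in Golubev's minimax estimator, and which form the oldest series estimator.

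The observations are

$$Y_i=f(t_i)+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\sigma>0$ is fixed, the $\xi_i$ are standard Gaussian, the design points $t_i\in[0,1]$ have a law $\mu$ with density $p$, and all these variables are independent. Put

$$\|f\|^2=\int f^2\,\mathrm d\mu,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(t_i)^2 .$$

Let $\mathcal P_d$ be the space of real polynomials of degree less than $d$, where $d\le n$, and let $\hat f$ be the least squares estimator in $\mathcal P_d$. The minimax risk is

$$r_n=\inf_{\tilde f}\sup_{f\in\mathcal P_d}\mathbf E_f\|\tilde f-f\|^2 .$$

Let $G$ be the matrix of the form $\|\cdot\|_n^2$ in a $\mu$-orthonormal basis of $\mathcal P_d$, and let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues. Given the design, $\hat f(t)$ has variance $\sigma^2K(t)$, and for $f\in\mathcal P_d$ the conditional risk of $\hat f$ is $R_n$, where

$$K(t)=\sup_{P\in\mathcal P_d}\frac{P(t)^2}{\sum_iP(t_i)^2},\qquad R_n=\sigma^2\int K\,\mathrm d\mu=\frac{\sigma^2}{n}\operatorname{tr}G^{-1}. \tag{2}$$

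The following fact is a special case of Theorem 1 of Mourtada (2022).

**Theorem 1** *The least squares estimator is minimax over $\mathcal P_d$, so that $r_n=\mathbf ER_n$.*

To use this theorem one has to control $G^{-1}$. The usual approach is to show that $G$ is close to the identity. For a density bounded away from zero and infinity, Newey (1997) assumed $d^3/n\to0$. Belloni, Chernozhukov, Chetverikov & Kato (2015) and Chen & Christensen (2015) weakened this to $d^2\log d/n\to0$. Cohen, Davenport & Leviatan (2013) bounded the expected risk of a truncated estimator when $n\ge Cd^2\log n$ for the uniform design, and when $n\ge Cd\log n$ for the arcsine design. The survey of Krieg & Ullrich (2026) gives the same sample sizes and raises the question of when such logarithms are needed.

On the negative side, Coppersmith & Rivlin (1992) showed that polynomials bounded by one at $n$ equally spaced points can reach a size exponential in $d^2/n$. Rakhmanov (2007) studied this growth by potential theory. Adcock, Platte & Shadrin (2019) extended the lower bound to deterministic nodes following a Jacobi weight, and the parameter $D$ used below appears in their paper. For random trigonometric sampling, the simulations of Nordio, Chiasserini & Viterbo (2007) suggest a finite critical ratio $n/d$.

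For the designs considered here, the true thresholds lie beyond the range where $G$ is close to the identity. For the uniform design the critical sample size is of order $d^2/\log d$, and for the arcsine design it is of order $d$. We find both constants. They are determined by rare samples that are depleted near an end of the interval, so the proof has to identify the most harmful of all deviations of the sample. The behavior exactly at the thresholds is left open.

## 2 Main results

Throughout the paper the design density is

$$p(t)=p_0(t)\,[t(1-t)]^{\nu-1},\qquad \nu\ge1/2, \tag{3}$$

where $p_0$ is continuous and positive on $[0,1]$. Put

$$q=2\nu-1,\qquad H=\frac{\min\{p_0(0),p_0(1)\}}{\nu},\qquad J_\nu(a)=\int_0^\infty\frac{\mathrm e^{-az}\,\mathrm dz}{\cosh^{2\nu}(z/2)} .$$

For $\nu>1/2$ and $a\ge0$ define

$$D=\Big(\frac{d^{2\nu}}{n}\Big)^{1/q},\qquad \kappa(a)=\max_{\tau\ge0}\big[2\tau-HJ_\nu(a)\tau^{2\nu}\big]. \tag{4}$$

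The function $\kappa$ is positive and continuous on $[0,\infty)$. Note that $D/d=(d/n)^{1/q}$.

**Theorem 2** *Let $\nu>1/2$, $n\to\infty$ and $d=o(n)$.*

- *If $D$ is bounded, then $r_n=(1+o(1))\sigma^2d/n$ and $R_n=(1+o_P(1))\sigma^2d/n$.*
- *If $D\to\infty$, then*

$$r_n=\frac{\sigma^2}{n}\Big[(1+o(1))\,d+\mathrm e^{(2\kappa(2)+o(1))D}\Big],\qquad R_n=\frac{\sigma^2}{n}\Big[(1+o_P(1))\,d+\mathrm e^{(2\kappa(0)+o_P(1))D}\Big].$$

Thus the count of degrees of freedom ceases to give the minimax risk when $2\kappa(2)D/\log d$ passes through one. The exponential terms come from the smallest eigenvalue.

**Theorem 3** *Let $\nu>1/2$, $a>0$, $n\to\infty$ and $d=o(n)$. If $D$ is bounded, then $\limsup\mathbf E\lambda_1^{-a/2}<\infty$. If $D\to\infty$, then*

$$\log\mathbf E\lambda_1^{-a/2}=(a\kappa(a)+o(1))D,\qquad \log(1/\lambda_1)=(2\kappa(0)+o_P(1))D .$$

The case of most interest is a continuous positive density, that is $\nu=1$. Then $D=d^2/n$, $\kappa(a)=1/(HJ_1(a))$, $J_1(0)=2$ and $J_1(2)=6-8\log2$.

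**Corollary** *Let $p$ be continuous and positive on $[0,1]$, let $H=\min\{p(0),p(1)\}$, and put*

$$x_*=\tfrac32-2\log2=0.1137\ldots$$

*i) Suppose that $d=o(n)$ and $d^2/(Hn\log n)\to x\in[0,\infty]$. Then*

$$\frac{nr_n}{\sigma^2d}\to\begin{cases}1,&x<x_*,\\ \infty,&x>x_*,\end{cases}\qquad\qquad r_n\to\begin{cases}0,&x<2x_*,\\ \infty,&x>2x_*.\end{cases}$$

*The same limits hold in probability for $R_n$, with $1/2$ in place of $x_*$.*

*ii) If $d=o(n)$ and $d^2/n\to\infty$, then $\mathbf E_f\|\hat f-f\|^2=(1+o(1))r_n$ for every Lipschitz function $f$.*

*iii) For some nonrandom choice of $d=d_n$, the estimator $\hat f$ has maximal risk $O(n^{-2\beta/(2\beta+1)})$ over a Hölder ball of smoothness $\beta>0$ if and only if $\beta\ge1/2$.*

For the arcsine (Chebyshev) design the transition occurs at a fixed number of observations per coefficient.

**Theorem 4** *Let $p(t)=\pi^{-1}[t(1-t)]^{-1/2}$ and*

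$$\rho_*=\frac{3\pi}{3\pi-8}=6.61\ldots$$

- *If $\rho>\rho_*$, then $\sup_t\mathbf EK(t)\le C(\rho)\,d/n$ for all $d\ge1$ and $n\ge\rho d$. In particular $r_n\le C(\rho)\sigma^2d/n$.*
- *If $\rho<\rho_*$, there is $\gamma>0$ such that $r_n\ge\sigma^2\mathrm e^{\gamma d}$ for all large $d$ and $d\le n\le\rho d$.*
- *If $d=o(n)$, then $r_n=(1+o(1))\sigma^2d/n$.*

Our last result confirms that the explosion in Theorem 2 is a boundary effect.

**Theorem 5** *Let $\nu>1/2$ and $0<\varepsilon<1/2$. There is $C$ such that $\mathbf EK(t)\le Cd/n$ for all $t\in[\varepsilon,1-\varepsilon]$, $d\ge1$ and $n\ge Cd$.*

## 3 Proofs of Theorems 2–5

Below $C$ and $\gamma$ denote positive constants which may depend on the design law and on fixed auxiliary parameters, but not on $n$ or $d$. By symmetry we assume $p_0(0)\le p_0(1)$.

We identify $t$ with $\theta\in[0,\pi]$ through $t=\sin^2(\theta/2)$. Then $\mathcal P_d$ is the space of cosine polynomials of degree less than $d$, and the $\theta_i$ have density $p_0(t)(\frac12\sin\theta)^q$. For a finite set $X$ put

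$$\Lambda_d(X,t)=\sup\{|P(t)|:\ P\in\mathcal P_d,\ |P|\le1\text{ on }X\},\qquad \Lambda_d(X)=\sup_{t\in[0,1]}\Lambda_d(X,t).$$

When $X$ is the sample we write $\Lambda(t)$ and $\Lambda$. Deleting points can only increase these quantities, and $K(t)\le\Lambda(t)^2$.

We use two known estimates for Jacobi-type weights, the bound for the Christoffel function and the weighted Bernstein inequality (see Mastroianni & Totik (2000)):

$$k_d(t):=\sup_{P\in\mathcal P_d}\frac{P(t)^2}{\|P\|^2}\asymp \frac{d}{(\sin\theta+1/d)^{q}}, \tag{5}$$

$$\int_0^\pi\Big(\frac{\mathrm dP}{\mathrm d\theta}\Big)^2(\sin\theta+1/d)^q\,\mathrm d\theta\le Cd^2\|P\|^2,\qquad P\in\mathcal P_d. \tag{6}$$

We also need the representation of a Green function (see Saff & Totik (1997), Section II.4). Let $F$ be a segment, or a proper subset of the unit circle consisting of finitely many nondegenerate closed arcs, and let $z_0\in\mathbb C\setminus F$. The Green function $g$ of the complement of $F$ in the Riemann sphere, with pole $z_0$, is nonnegative and vanishes on $F$. For a probability measure $\omega$ on $F$,

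$$g(z)=g(\infty)+\int\log|z-y|\,\mathrm d\omega(y)-\log|z-z_0|,\qquad z\in\mathbb C\setminus\{z_0\}. \tag{7}$$

Let $Q$ be a polynomial of degree $k$ with zeros $\zeta_j\ne z_0$. Summing (7) over the zeros gives

$$\log|Q(z_0)|=k\,g(\infty)-\sum_jg(\zeta_j)+\int\log|Q|\,\mathrm d\omega . \tag{8}$$

One family of Green functions plays a special role. For $c>0$ take $F=[\tanh^2(c/2),1]$ and $z_0=0$. The map $t\mapsto2\sinh^2(c/2)(1-t)/t-1$ sends $F$ to $[-1,1]$, $0$ to $\infty$, and $\infty$ to $-\cosh c$. Hence this Green function equals $c$ at infinity, and on $(0,1]$ it is the nonincreasing function

$$g_c=2\operatorname{arcosh}\max\{1,\ \sinh(c/2)\cot(\theta/2)\}.$$

We put $g_0=0$. For $z\ge0$,

$$g_c>z\quad\Longleftrightarrow\quad\theta<2\arctan\frac{\sinh(c/2)}{\cosh(z/2)} . \tag{9}$$

Consequently, as $c\to0$ we have, uniformly in $z$,

$$\mu\{g_c>z\}=(1+o(1))\,H\,(c/2)^{2\nu}\cosh^{-2\nu}(z/2), \tag{10}$$

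and therefore

$$Z_a(c):=\int\mathrm e^{-ag_c}\,\mathrm d\mu=1-(1+o(1))\,aHJ_\nu(a)(c/2)^{2\nu}. \tag{11}$$

All our lower bounds come from the following inequality, which holds for every design.

**Lemma 1** *Let $k\ge1$ and let the finite set $X\subset(0,1]$ have more than $k$ points. There is $Q\in\mathcal P_{k+1}$ with $|Q|\le1$ on $X$ such that for every $c>0$*

$$Q(0)\ge\frac12\exp\Big(kc-\sum_{x\in X}g_c(x)\Big).$$

*Proof.* Let $Q$ maximize $Q(0)$ under the constraint $|Q|\le1$ on $X$. Then $Q(0)\ge1$, and $Q/Q(0)$ is the error of the best uniform approximation of $1$ on $X$ by the Haar system $t,\dots,t^k$. By the alternation theorem, $Q$ takes the values $\pm1$ alternately at some points $x_0<\dots<x_k$ of $X$.

Hence for $|s|<1$ the polynomial $Q-s$ has one zero in each interval $(x_{j-1},x_j)$. Since $g_c$ is nonnegative and nonincreasing, (8) gives

$$\log(Q(0)-s)\ge kc-\sum_{x\in X}g_c(x)+\int\log|Q(y)-s|\,\mathrm d\omega(y).$$

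Average over $s$ with the arcsine law on $(-1,1)$. The left side becomes at most $\log Q(0)$ by Jensen's inequality. For every $z$ the average of $\log|z-s|$ is at least $-\log2$. □

**Lemma 2** *Let $0<\eta<1/2$, $d\ge2$ and $k=d-\lceil\eta d\rceil$. There is a nonrandom polynomial $\phi\ne0$ such that for all $c>0$ and $a>0$*

$$\lambda_1^{-1/2}\ge\gamma\,\frac{\|\phi\|}{\|\phi\|_n}\exp\Big(kc-\sum_{i}g_c(t_i)\Big),\qquad \mathbf E\lambda_1^{-a/2}\ge\gamma^a\,\mathrm e^{akc}Z_a(c)^{n+a/2}. \tag{12}$$

*Proof.* Choose $\phi\in\mathcal P_{d-k}$ with $\phi(0)=1$ and $\|\phi\|^{-2}=k_{d-k}(0)$. By (5), $k_d(0)\le C\|\phi\|^{-2}$. With $Q$ from Lemma 1 we have

$$Q\phi\in\mathcal P_d,\qquad \|Q\phi\|_n\le\|\phi\|_n,\qquad \|Q\phi\|^2\ge Q(0)^2/k_d(0).$$

This proves the first inequality.

Let $\tilde{\mathbf E}$ refer to independent points with law $\mathrm e^{-ag_c}\mu/Z_a(c)$. The first inequality gives

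$$\mathbf E\lambda_1^{-a/2}\ge\gamma^a\mathrm e^{akc}Z_a(c)^n\,\tilde{\mathbf E}\big(\|\phi\|^2_n/\|\phi\|^2\big)^{-a/2}.$$

Since $\tilde{\mathbf E}\|\phi\|_n^2\le\|\phi\|^2/Z_a(c)$, Jensen's inequality completes the proof. □

For the upper bounds we need a converse to Lemma 1, in which $g_c$ is replaced by a member of a larger class. Let $\mathcal U$ consist of the functions $u(\theta)=\operatorname{Re}w(\mathrm e^{\mathrm i\theta})$, where $w$ is holomorphic near the closed unit disc and satisfies on that disc

$$w(\bar z)=\overline{w(z)},\qquad \operatorname{Re}w\ge0,\qquad|\operatorname{Im}w|<\pi .$$

Write $\bar u=\pi^{-1}\int_0^\pi u\,\mathrm d\theta=w(0)$. Call a set $X\subset(0,\pi)$ *$\delta$-separated* if its points are at distance at least $\delta$ from each other and from $0$ and $\pi$.

**Lemma 3** *Let $d$ be large and let $X$ be a $d^{-5/4}$-separated set of at least $d$ points. There is $u\in\mathcal U$ with Lipschitz constant at most $4\sqrt d$ such that*

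$$\log\Lambda_d(X)\le d\bar u-\sum_{\theta\in X}u(\theta)+Cd^{3/4}.$$

*Proof.* Put $\delta=d^{-5/4}$, $k=2d-1$ and $X^*=\{\mathrm e^{\pm\mathrm i\theta}:\theta\in X\}$. Let $S$ be a Fekete subset of $X^*$ of size $k$, that is, one maximizing the product of mutual distances. Let $Q$ be the polynomial of degree $k$ with zero set $S$, normalized by $\max_{X^*}|Q|=1$. Let $z_0$ maximize $|Q|$ on the unit circle.

Exchanging $\zeta\in S$ for a point of $X^*$ where $|Q|=1$ shows that $|Q'(\zeta)|\ge1/2$. By Bernstein's inequality, $|Q(z)/(z-\zeta)|\le k|Q(z_0)|$ on the circle. For $P\in\mathcal P_d$, the function $\mathrm e^{\mathrm i(d-1)\theta}P$ is a polynomial in $\mathrm e^{\mathrm i\theta}$ of degree less than $k$. Lagrange interpolation on $S$ therefore gives

$$\Lambda_d(X)\le2k^2|Q(z_0)|. \tag{13}$$

If $|Q(z_0)|\le2$, take $u=0$. Assume from now on that $|Q(z_0)|>2$, and put

$$F=\{x\mathrm e^{\mathrm i\alpha}:\ x\in X^*\setminus S,\ |\alpha|\le d^{-3}\}.$$

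Within distance $2d^{-3}$ of $X^*\setminus S$ we have $|Q|\le(1+Cd^{-3}/\delta)^k\le2$. In particular $z_0\notin F$. Let $g$ and $\omega$ be as in (7).

For $|\alpha|\le d^{-3}$, Bernstein's inequality gives $|Q(z_0\mathrm e^{-\mathrm i\alpha})|\ge|Q(z_0)|/2$. Apply (8) to $Q(z\mathrm e^{-\mathrm i\alpha})$ and recall that $g=0$ on $F$. We obtain

$$\log|Q(z_0)|\le k\,g(\infty)-\sum_{x\in X^*}g(x\mathrm e^{\mathrm i\alpha})+2\log2. \tag{14}$$

Next we smooth $g$. Let $h=d^{-1/2}$ and $r=1-h$. On the unit circle $|rz-y|^2=h^2+r|z-y|^2$, so (7) implies

$$g(rz)\le g(z)+h+\frac12\int\log\Big(1+\frac{h^2}{|z-y|^2}\Big)\mathrm d\omega(y).$$

Sum this over $z=x\mathrm e^{\mathrm i\alpha}$, $x\in X^*$. For fixed $y$, the logarithms from all points except the nearest one add up to at most

$$C\sum_{j\ge1}\log\Big(1+\frac{Ch^2}{j^2\delta^2}\Big)\le Ch/\delta .$$

The logarithm from the nearest point has average $O(\log d)$ over $|\alpha|\le d^{-3}$, uniformly in $y$. Also $|X^*|\le2\pi/\delta$. Hence for some such $\alpha$,

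$$\sum_{x\in X^*}g(rx\mathrm e^{\mathrm i\alpha})\le\sum_{x\in X^*}g(x\mathrm e^{\mathrm i\alpha})+Cd^{3/4}. \tag{15}$$

In the open disc $g$ is the real part of

$$\psi(z)=g(\infty)+\int\log\frac{1-z\bar y}{1-z\bar z_0}\,\mathrm d\omega(y).$$

Each fraction maps the disc onto a half-plane whose boundary passes through the origin. Thus any two values of $\operatorname{Im}\psi$ differ by less than $\pi$. It follows that

$$w(z)=\psi(r\mathrm e^{\mathrm i\alpha}z)+\overline{\psi(r\mathrm e^{\mathrm i\alpha}\bar z)}$$

defines a function $u\in\mathcal U$, with $\bar u=2g(\infty)$ and $|w'|\le4/h$. The sum of $u$ over $X$ is the left side of (15). Now combine (13)–(15). □

The next lemma is the key to the constants. It says that among all members of $\mathcal U$ with a given mean, none is more harmful than $g_c$. Let $m$ be a bounded probability density with respect to $\mathrm d\theta/\pi$, and let $m^\uparrow$ be its nondecreasing rearrangement. For fixed $a>0$ put

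$$V_m(c)=\frac1\pi\int_0^\pi\mathrm e^{-ag_c}\,m^\uparrow\,\mathrm d\theta .$$

**Lemma 4** *i) For every $u\in\mathcal U$, $\ \pi^{-1}\int_0^\pi\mathrm e^{-au}m\,\mathrm d\theta\le V_m(\bar u)$. In particular $\mathrm e^{-ac}\le V_m(c)$.*

*ii) For $m\equiv1$, $\ V_1(c)\le\exp(-aJ_{1/2}(a)c/\pi)$.*

*iii) If $m>0$ almost everywhere, then $\sup_{c\ge c_0}c^{-1}\log V_m(c)<0$ for every $c_0>0$.*

*Proof.* i) Put $c=\bar u$. If $c=0$, then $u=0$. If $c>0$, the function

$$w_c(z)=2\operatorname{arsinh}\Big(\sinh(c/2)\,\frac{1+z}{1-z}\Big)$$

maps the disc conformally onto the half-strip $\{\operatorname{Re}w>0,\ |\operatorname{Im}w|<\pi\}$. It satisfies $w_c(0)=c$ and $\operatorname{Re}w_c(\mathrm e^{\mathrm i\theta})=g_c(|\theta|)$. Thus $w=w_c\circ\chi$, where $\chi$ is a holomorphic self-map of the disc fixing the origin.

By Littlewood's subordination theorem (Duren (1970), Theorem 1.7), composition with $\chi$ does not increase the circular means of a subharmonic function. Apply this to the bounded subharmonic function $[\mathrm e^{-a\operatorname{Re}w_c}-s]_+$ and let the radius tend to one. For any $s$ and any set $E\subset[0,\pi]$ of length $l<\pi$ we get

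$$\int_E\mathrm e^{-au}\,\mathrm d\theta\le sl+\int_0^\pi[\mathrm e^{-au}-s]_+\,\mathrm d\theta\le sl+\int_0^\pi[\mathrm e^{-ag_c}-s]_+\,\mathrm d\theta .$$

For $s=\mathrm e^{-ag_c(\pi-l)}$ the right side equals $\int_{\pi-l}^\pi\mathrm e^{-ag_c}\mathrm d\theta$. The same bound holds for $l=\pi$, by taking $s=0$. Integration over the level sets $E=\{m>v\}$ proves the claim. The particular case is $u\equiv c$.

ii) By (9),

$$1-V_1(c)=\frac{2a}{\pi}\int_0^\infty\mathrm e^{-az}\arctan\frac{\sinh(c/2)}{\cosh(z/2)}\,\mathrm dz .$$

Differentiating, we find

$$-V_1'(c)=\frac a{2\pi}\int_{-\infty}^\infty\frac{\mathrm e^{-a|z|}\,\mathrm dz}{\cosh((c-z)/2)} .$$

A convolution of log-concave functions is log-concave. Hence so is $-V_1'$, and so is its tail integral $V_1$. Since $V_1(0)=1$, we get $\log V_1(c)\le cV_1'(0)=-aJ_{1/2}(a)c/\pi$.

iii) The function $V_m$ is nonincreasing, is less than one for $c>0$, and is at most $V_1\sup m$. Apply ii). □

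We can now treat samples whose size is proportional to $d$.

**Lemma 5** *Let the $\theta_i$ be independent, with bounded density $m$ with respect to $\mathrm d\theta/\pi$. Let $a>0$, $b>1$, $\rho>2a+1$, and suppose that*

$$M=\sup_{c\ge0}\big[abc+\rho\log V_m(c)\big]<\infty .$$

*Then for each $\varepsilon>0$ we have $\mathbf E\Lambda^a\le C\mathrm e^{(M+\varepsilon)d}$ for all $d\ge1$ and $n\ge\rho d$.*

*Proof.* We may take $n=\lceil\rho d\rceil$. Inspect the points in turn, and discard a point if it is closer than $\delta$ to $0$, to $\pi$, or to a point already kept. The kept set is $\delta$-separated. Given the past, a point is discarded with probability at most $Cd\delta$. Hence

$$\mathbf P\{\text{at least }j\text{ points are discarded}\}\le2^n(Cd\delta)^j. \tag{16}$$

We first derive a crude bound. Let $\delta=v/d$ with $0<v\le1$. If at least $d$ points are kept, interpolate at $k=2d-1$ of the corresponding points $\mathrm e^{\pm\mathrm i\theta}$. The $j$-th nearest neighbor of each is at distance at least $j\delta/\pi$, so

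$$\Lambda\le\frac{k\,(2\pi/\delta)^{k-1}}{(k-1)!}\le(C/v)^{2d}.$$

By (16) this fails with probability at most $C^dv^{(\rho-1)d}$. Therefore, for fixed $a'\in(a,(\rho-1)/2)$ and all $d\ge1$,

$$\mathbf E\Lambda^{a'}\le C^d. \tag{17}$$

It remains to consider large $d$. Let $\delta=d^{-5/4}$ and $0<\eta<\min(b,\rho)-1$. Let $\mathcal A$ be the event that at most $\eta d$ points are discarded. By (16), (17) and Hölder's inequality, $\mathbf E\Lambda^a\mathbf 1_{\mathcal A^c}\to0$.

On $\mathcal A$ apply Lemma 3 to the kept set, and put $u^\circ=\min(u,\bar u+\eta^{-1/2})$. Restoring the discarded points, we get

$$\log\Lambda\le(1+\eta)d\bar u-\sum_{i=1}^nu^\circ(\theta_i)+\sqrt\eta\,d+Cd^{3/4}. \tag{18}$$

For each integer $j\ge0$, consider the $4\sqrt d$-Lipschitz members of $\mathcal U$ with $j\le\bar u<j+1$. By the usual entropy bound for Lipschitz functions, this set contains a $d^{-1/4}$-net in the uniform norm with at most $\exp(Cd^{3/4})$ elements. After increasing $C$, we may assume that the function in (18) belongs to one of these nonrandom nets.

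For a fixed $u$, Lemma 4 i) gives $\mathbf E\mathrm e^{-au^\circ(\theta_1)}\le(1+\mathrm e^{-a/\sqrt\eta})V_m(\bar u)$. Summing over the nets and using independence, we obtain

$$\mathbf E\Lambda^a\mathbf 1_{\mathcal A}\le\exp\big(Md+a\sqrt\eta\,d+n\mathrm e^{-a/\sqrt\eta}+Cd^{3/4}\big)\sum_{j\ge0}\mathrm e^{-a(b-1-\eta)dj}.$$

Since $M\ge0$ and $\eta$ can be arbitrarily small, the lemma follows. □

The factor $\mathrm e^{\varepsilon d}$ is far too large for our purposes. We remove it by applying Lemma 5 on short windows. The localizing factor is a power of the sinc function, a device from sampling theory (Helms & Thomas (1962)).

Put $y=d\theta$ and $y_i=d\theta_i$. A member of $\mathcal P_d$ becomes a function $f(y)$ on the real line, with frequencies in $[-1,1]$, symmetric about $0$ and about $\pi d$. Let $U\subset[0,\pi d]$ be an interval of length at most one. Denote by $\mathcal E(U,L)$ the event that for some such $f$ and some $y_*\in U$,

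$$f(y_*)=1,\qquad|f(y)|\le1+|y-y_*|\ \ (y\in\mathbb R),\qquad\max_i|f(y_i)|\le\mathrm e^{-L}.$$

Fix $0<\eta<1$. For an interval $\Delta\subset[0,\pi d]$ of length $\ell$, let $\vartheta$ be an affine coordinate mapping $\Delta$ onto $[0,\pi]$, and put

$$d'=\lfloor(1+\eta)\ell/\pi\rfloor+1,\qquad\Lambda_\Delta=\Lambda_{d'}(\{\vartheta(y_i):y_i\in\Delta\}).$$

The orientation of $\vartheta$ does not affect $\Lambda_\Delta$.

**Lemma 6** *There is $L_0=L_0(\eta)\ge2$ with the following property. If $L\ge L_0$ and $40L/\eta\le\ell\le d$, then $\mathcal E(U,L)\subset\{\Lambda_\Delta\ge\mathrm e^L/6\}$ for a nonrandom interval $\Delta$ of length $\ell$.*

*Proof.* Take $\Delta$ concentric with $U$, and shift it, if necessary, just enough to fit into $[0,\pi d]$. Each end of $\Delta$ either belongs to $\{0,\pi d\}$ or is at distance at least $\ell/4$ from $U$. At most one end belongs to $\{0,\pi d\}$.

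Let $f$ and $y_*$ be as in the definition of $\mathcal E(U,L)$. Choose an even $k\in[2L,3L]$ and put

$$\phi(y)=\Big(\frac{\sin(\eta y/k)}{\eta y/k}\Big)^k,\qquad f_1(y)=\sum_{s}f(sy)\,\phi(sy-y_*),$$

where $s$ runs over the group generated by the reflections in the two ends of $\Delta$. The product $f\phi(\cdot-y_*)$ has spectrum in $[-1-\eta,1+\eta]$. By the Poisson formula, $f_1$ is a cosine polynomial in $\vartheta$ of degree less than $d'$.

For $y\in\Delta$ there is one term of the sum for each translate $\Delta+j\ell$. Set aside the identity, and also the reflection in $0$ or $\pi d$ if that point is an end of $\Delta$. These maps preserve $f$. Their terms add up to $f\Phi$, where $0\le\Phi\le2$ and $\Phi(y_*)\ge1$.

In every other term $|sy-y_*|\ge|j|\ell/4\ge10|j|L/\eta$. For large $L_0$, their sum is at most

$$\sum_{j\ne0}(1+10|j|L/\eta)\,(0.3/|j|)^k\le\mathrm e^{-L}$$

in absolute value. Thus $f_1(y_*)\ge1/2$, while $|f_1(y_i)|\le3\mathrm e^{-L}$ for $y_i\in\Delta$. □

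**Lemma 7** *Let $\nu>1/2$, $a>0$ and $\varepsilon>0$. There is $C$ such that for all $d\ge1$ and $n\ge Cd$*

$$\mathbf E\Lambda^a\le C\exp\{(a\kappa(a)+\varepsilon)D\}.$$

*Proof.* Put $\kappa_1=a\kappa(a)+\varepsilon$ and $A_0=\kappa_1/\varepsilon$. We first find $D_0$ and $\delta>0$ such that

$$\mathbf P\{\Lambda>\mathrm e^L\}\le C\mathrm e^{-aL+\kappa_1D_1}\qquad\text{if }\max(D,D_0)\le D_1\le\delta d,\quad0\le L\le A_0D_1. \tag{19}$$

We choose a small $\eta$, then a large $A\ge40A_0/\eta$, and finally $\delta$ and $D_0$. Put $\ell=AD_1$. We may assume that $L\ge L_0(\eta)$.

*One window.* Since $p_0$ is continuous and positive, there is $\delta_1\in(0,1]$ such that, at distance $x$ from $\{0,\pi\}$, the density of $\theta_i$ is at least

$$(1-\eta)\,\nu H\,\big(\min(x,\delta_1)/2\big)^q .$$

Take $\delta=\delta_1/A$, so that $\ell\le\delta_1d$. Let $\Delta\subset[0,\pi d]$ be any interval of length $\ell$, with $\vartheta=0$ at its end nearer to $\{0,\pi d\}$.

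By deleting points of $\Delta$ independently at random, we can leave a binomial number of independent points with distribution function $(\vartheta/\pi)^{2\nu}$. Their expected number is

$$(1-\eta)\,nH(\ell/2d)^{2\nu}\ge(1-\eta)H(A/2)^{2\nu}D_1 .$$

Put $\rho=(1-3\eta)\pi HA^{-1}(A/2)^{2\nu}$. For large $D_0$ we have $\rho d'\le(1-2\eta)H(A/2)^{2\nu}D_1$. By the Chernoff bound, if $A$ is large, fewer than $\rho d'$ points are left with probability at most $\mathrm e^{-aA_0D_1}\le\mathrm e^{-aL}$.

The density $m$ of the remaining points is increasing. By (9) there is $c_0>0$ such that

$$\log V_m(c)\le-(1-\eta)\,aJ_\nu(a)\,(c/\pi)^{2\nu},\qquad c\le c_0 .$$

Since $2\nu>1$, we have $\rho\to\infty$ as $A\to\infty$. Take $b=1+\eta$ in Lemma 5. By Lemma 4 iii), for large $A$ the values $c>c_0$ do not contribute to $M$. Substituting $c=2\pi\tau/A$, we get

$$M\le\frac{\pi a}{A}\max_{\tau\ge0}\big[2(1+\eta)\tau-(1-4\eta)HJ_\nu(a)\tau^{2\nu}\big].$$

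Recall that $d'=(1+\eta)AD_1/\pi+O(1)$. If $\eta$ is small enough, Lemma 5 and Markov's inequality yield

$$\mathbf P\{\Lambda_\Delta\ge\mathrm e^L/6\}\le C\mathrm e^{-aL+(\kappa_1-\varepsilon/2)D_1}. \tag{20}$$

*The choice of window.* If $\Lambda>\mathrm e^L$, some $f$ satisfies $f(y_*)=\max|f|=1$ with $y_*\in[0,\pi d]$, and $\max_i|f(y_i)|\le\mathrm e^{-L}$. Since $|f'|\le1$, no $y_i$ lies within $1/2$ of $y_*$.

An interval of length $1/4$ at distance $y$ from $\{0,\pi d\}$ is empty with probability at most $\exp(-\gamma(y/D_1)^q)$. Sum this over a grid of such intervals. For large $D_0$ we find that, outside an event of probability $\mathrm e^{-D_1^2}\le\mathrm e^{-aL}$, the point $y_*$ lies within $D_1^{1+3/q}$ of $\{0,\pi d\}$. Then one of at most $2D_1^{1+3/q}+2$ events $\mathcal E(U,L)$ occurs. Lemma 6 and (20) now give (19).

*All values of $L$.* Take $n/d$ so large that $D\le\delta d$. If $D_0\le\delta d$ and $L\le A_0\delta d$, use (19) with $D_1=\max(D,D_0,L/A_0)$ to get

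$$\mathbf P\{\Lambda>\mathrm e^L\}\le C\mathrm e^{-(a-\varepsilon)L+\kappa_1D}. \tag{21}$$

In the remaining cases apply Lemma 5 to the whole sample. By Lemma 4 iii), $M\to0$ as $\rho\to\infty$. So $\mathbf E\Lambda^a\le C\mathrm e^{\varepsilon A_0\delta d}$ when $n/d$ is large enough, and (21) follows from Markov's inequality.

Finally, use (21) with $a+2\varepsilon$ in place of $a$ and integrate over $L$. Since $\kappa$ is continuous and $\varepsilon$ is arbitrary, the lemma follows. □

For the arcsine design the $y_i$ are uniform on $[0,\pi d]$. The substitution $x=\mathrm e^{-z/2}$ gives

$$J_{1/2}(2)=4\int_0^1\frac{x^4\,\mathrm dx}{1+x^2}=\pi-\frac83=\frac{\pi}{\rho_*}. \tag{22}$$

**Lemma 8** *For the arcsine design and $\rho>\rho_*$ there are $s>1$ and $C$ such that $\mathbf E\Lambda(t)^{2s}\le C$ for all $t\in[0,1]$, $d\ge1$ and $n\ge\rho d$.*

*Proof.* By (22), and since $\rho_*>5$, we can choose $a>a_1>2$ and $\rho'$ with

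$$\max\{2a+1,\ \pi/J_{1/2}(a)\}<\rho'<\rho .$$

By Lemma 4 ii), Lemma 5 applies to the ratio $\rho'$ with $b=\rho'J_{1/2}(a)/\pi$ and $M=0$. We claim that, uniformly in $U$ and $L\ge0$,

$$\mathbf P(\mathcal E(U,L))\le C\mathrm e^{-a_1L}. \tag{23}$$

For small $\eta$ and large $\ell$, a window of length $\ell$ contains fewer than $\rho'd'$ points with probability at most $\mathrm e^{-\gamma\ell}$, where $\gamma$ depends only on $\rho$ and $\rho'$. Fix $\eta$ so small that also $40\gamma/\eta\ge a$, and put $\ell=40L/\eta$. It suffices to consider large $L$. If $\ell\le d$, then (23) follows from Lemma 6 and from Lemma 5 applied in the window. If $\ell>d$, it follows from $\mathcal E(U,L)\subset\{\Lambda\ge\mathrm e^L\}$ and Lemma 5 applied to the whole sample.

Let $y_0$ correspond to $t$, and suppose that $\Lambda(t)>\mathrm e^L$. Take $f$ with $\max_i|f(y_i)|\le1$ and $|f(y_0)|>\mathrm e^L$. Let $y_*$ maximize $|f(y)|/(1+|y-y_0|)$ over the real line. By the symmetries of $f$ we may take $y_*\in[0,\pi d]$. Then

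$$|f(y)|\le|f(y_*)|\,(1+|y-y_*|),\qquad|f(y_*)|\ge\mathrm e^L(1+|y_*-y_0|).$$

If $j\le|y_*-y_0|<j+1$, the event $\mathcal E(U,L+\log(1+j))$ therefore occurs for one of two intervals $U$ determined by $j$. Summing (23) over $j\ge0$ gives $\mathbf P\{\Lambda(t)>\mathrm e^L\}\le C\mathrm e^{-a_1L}$. Any $s\in(1,a_1/2)$ will do. □

It remains to pass from uniform norms to the risk. Write $\operatorname{tr}G^{-1}=T_0+T_1$, where

$$T_0=\sum_j\min(\lambda_j^{-1},8),\qquad T_1=\sum_j[\lambda_j^{-1}-8]_+ .$$

Divide $[0,\pi]$ into $Nd$ equal cells, where $N$ is a large fixed integer. Let $B$ be the union of the cells $I$ containing fewer than $n\mu(I)/2$ design points. By the Chernoff bound,

$$\mathbf P\{I\subset B\}\le\mathrm e^{-n\mu(I)/8}. \tag{24}$$

**Lemma 9** *Let $\nu\ge1/2$. If $d=o(n)$, then $\mathbf E|T_0-d|=o(d)$. If $N$ is large enough, then for all $n\ge d$*

$$\lambda_1^{-1}-8\le T_1\le2n\int_BK\,\mathrm d\mu . \tag{25}$$

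*Proof.* The function $\min(1/\lambda,8)$ is Lipschitz, so $|T_0-d|$ is at most $C$ times the trace norm of $G-\mathbf EG$. Split this matrix according to whether $\theta_i\in[\varepsilon,\pi-\varepsilon]$ or not.

By (5), the first part has mean squared Hilbert–Schmidt norm at most $C(\varepsilon)d^2/n$. Its mean trace norm is therefore at most $(C(\varepsilon)d^3/n)^{1/2}=o(d)$. The mean trace norm of the second part is at most twice the integral of $k_d\,\mathrm d\mu$ over the two end intervals, which is at most $C\varepsilon d$. This proves the first claim.

The left inequality in (25) is clear. For $P\in\mathcal P_d$ and a cell $I\not\subset B$,

$$\int_IP^2\,\mathrm d\mu\le2\mu(I)\min_IP^2+2\mu(I)(\operatorname{osc}_IP)^2\le\frac4n\sum_{\theta_i\in I}P(t_i)^2+\frac{C}{(Nd)^2}\int_I\Big(\frac{\mathrm dP}{\mathrm d\theta}\Big)^2(\sin\theta+1/d)^q\,\mathrm d\theta ,$$

with $C$ independent of $N$. By (6), the last terms add up to at most $\|P\|^2/2$ when $N$ is large. Hence

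$$\|P\|^2\le8\|P\|_n^2+2\int_BP^2\,\mathrm d\mu .$$

Let $G_B$ be the matrix of the form $\int_BP^2\,\mathrm d\mu$. Conjugating by $G^{-1/2}$ gives $G^{-1}-8\le2G^{-1/2}G_BG^{-1/2}$. Therefore $T_1\le2\operatorname{tr}(G^{-1}G_B)=2n\int_BK\,\mathrm d\mu$. □

**Proof of Theorems 2 and 3.** The $j$-th cell from the nearer end of $[0,\pi]$ satisfies $n\mu(I)\ge\gamma(j/D)^q$. By (24) and Minkowski's inequality, for every $s\ge1$,

$$\big(\mathbf E[n\mu(B)]^s\big)^{1/s}\le\sum_In\mu(I)\,\mathrm e^{-n\mu(I)/(8s)}\le C\sum_{j\ge1}\mathrm e^{-\gamma(j/D)^q}\le CD .$$

By (25), $T_1\le2n\mu(B)\Lambda^2$. Apply Hölder's inequality, with an exponent close to one on the factor containing $\Lambda$, and then Lemma 7. For any $a,\varepsilon>0$ and large $n$ we get

$$\mathbf ET_1^{a/2}\le CD^{a/2}\exp\{(a\kappa(a)+\varepsilon)D\}. \tag{26}$$

If $D$ is bounded, this shows that $\mathbf E\lambda_1^{-a/2}$ is bounded and that $\mathbf ET_1=O(D)=o(d)$. With Lemma 9, both theorems are proved in this case.

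Let $D\to\infty$. In (12) take $c=2\tau D/d$ with fixed $\tau>0$. Then $c\to0$ and $n(c/2)^{2\nu}=\tau^{2\nu}D$. By (11),

$$\log\mathbf E\lambda_1^{-a/2}\ge aD\big[2(1-\eta)\tau-HJ_\nu(a)\tau^{2\nu}+o(1)\big].$$

Choose the best $\tau$ and let $\eta\to0$. In view of (25) and (26), both $\log\mathbf E\lambda_1^{-a/2}$ and $\log\mathbf ET_1^{a/2}$ equal $(a\kappa(a)+o(1))D$.

By (10), the sum $\sum_ig_c(t_i)$ has mean $(1+o(1))HJ_\nu(0)\tau^{2\nu}D$ and variance $O(D)$. Also $\|\phi\|_n/\|\phi\|=O_P(1)$. So the first inequality in (12) gives $\log(1/\lambda_1)\ge(2\kappa(0)-o_P(1))D$. On the other hand, (26) with small $a$ and Markov's inequality give $\log T_1\le(2\kappa(0)+o_P(1))D$. By (25), both logarithms equal $(2\kappa(0)+o_P(1))D$.

This proves Theorem 3. Theorem 2 follows from $R_n=\sigma^2(T_0+T_1)/n$, Lemma 9 and Theorem 1. □

**Proof of Theorem 4.** Split off from the sample $g=\lfloor n/n_0\rfloor$ disjoint groups of size $n_0\ge d$, and let $\Lambda^{(j)}(t)$ refer to the $j$-th group. By (2) and the inequality between the harmonic and arithmetic means,

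$$K(t)\le\Big(\sum_{j=1}^g\Lambda^{(j)}(t)^{-2}\Big)^{-1}\le g^{-2}\sum_{j=1}^g\Lambda^{(j)}(t)^2. \tag{27}$$

For $\rho>\rho_*$ take $n_0=\lceil\rho d\rceil$. Lemma 8 gives $(\mathbf EK(t)^s)^{1/s}\le Cd/n$ with some $s>1$, which proves the first assertion.

Every cell now has measure $1/(Nd)$. By (24), (25) and Hölder's inequality, $\mathbf ET_1\le Cd\,\mathrm e^{-\gamma n/d}$. With Lemma 9 this proves the third assertion.

Let $\rho<\rho_*$. Here $H=2/\pi$, so (11) and (22) give $\log Z_2(c)=-(2+o(1))c/\rho_*$ as $c\to0$. Fix $\eta$ and $c$ so small that $2(1-\eta)c+\rho\log Z_2(c)>0$. The second assertion follows from (12) and $r_n\ge\sigma^2\mathbf E\lambda_1^{-1}/n$. □

**Proof of Theorem 5.** On $I_\varepsilon=[\varepsilon/2,1-\varepsilon/2]$ the law $\mu$ dominates $\gamma$ times the arcsine law, for some $\gamma<1$. We can therefore couple the design with an arcsine sample $X'$, of binomial size $n'$ with mean $\gamma n$, so that all points of $X'\cap I_\varepsilon$ are design points. If $n/d$ is large, then $\mathbf P\{n'<21d\}\le\mathrm e^{-d}$.

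Let $P\in\mathcal P_d$ be bounded by one on the design. The polynomial $P(x)(1-(x-t)^2)^d$ belongs to $\mathcal P_{3d}$ and is bounded by $1+\mathrm e^{-\varepsilon^2d/4}\Lambda$ on $X'$. Hence

$$\Lambda(t)\le\Lambda_{3d}(X',t)\big(1+\mathrm e^{-\varepsilon^2d/4}\Lambda\big)\mathbf 1\{n'\ge21d\}+\Lambda\,\mathbf 1\{n'<21d\}.$$

Apply Hölder's inequality, Lemma 8 with $\rho=7$, and Lemma 7. Since $D/d=(d/n)^{1/q}$, we get $\mathbf E\Lambda(t)^2\le C$ whenever $n/d$ exceeds a sufficiently large constant. Now use (27). □

**Proof of the Corollary.** i) By passing to subsequences we may assume that $D$ is bounded or tends to infinity. The first case is covered directly by Theorem 2. In the second case $d\ge\sqrt n$ eventually. For finite $x$ we then have $d=n^{1/2+o(1)}$, and the exponential terms in Theorem 2 are $n^{x/(2x_*)+o(1)}$ and $n^{x+o_P(1)}$. For $x=\infty$ they exceed every power of $n$.

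ii) Let $\Pi_nf$ be the least squares fit to the noiseless values $f(t_i)$, and let $e_d(f)$ be the error of the best uniform approximation of $f$ from $\mathcal P_d$. Then

$$\mathbf E_f\|\hat f-f\|^2=r_n+\mathbf E\|\Pi_nf-f\|^2,\qquad\|\Pi_nf-f\|\le(1+\lambda_1^{-1/2})\,e_d(f). \tag{28}$$

Constant polynomials show that $\lambda_1\le1$, and Jackson's theorem gives $e_d(f)\le C/d$. So the second term of the risk is at most $Cd^{-2}\mathbf E\lambda_1^{-1}\le Cnd^{-2}r_n=o(r_n)$.

iii) If $\beta\ge1/2$, take $d\asymp n^{1/(2\beta+1)}$. Then $D$ is bounded and $e_d(f)\le Cd^{-\beta}$, so the claim follows from (28) and Theorems 2 and 3.

Let $\beta<1/2$. The $d$-dimensional Kolmogorov width of the Hölder ball in $\mathbf L_2$ is at least $\gamma d^{-\beta}$. Thus the stated rate forces $d\ge d_0=\lfloor\gamma n^{1/(2\beta+1)}\rfloor$. For $d_0$ the parameter $D$ grows as a power of $n$, and $r_n\to\infty$ by Theorem 2. Since $r_n$ is nondecreasing in $d$, (28) shows that the rate cannot be attained. □
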